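# Personalized Federated Learning with the Optimal Number of Backbone Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Personalized Federated Learning with $I$ clients, $N$ examples per client, a shared backbone and one head per client. A client that caches its features can update its head without running the backbone, so we count only evaluations of the backbone on single examples. We consider black-box losses that are $L$-smooth, are $\mu$-weakly convex in the head, and have initial gap $\Delta$. For all sufficiently small $\varepsilon$, we prove that the dimension-free randomized complexity of finding an $\varepsilon$-stationary point is

$$\Theta\Big(IN\,\min\Big\{\mu+\frac{L}{\sqrt I},\ \frac{L}{\sqrt N}\Big\}\,\frac{\Delta}{\varepsilon^2}\Big).$$

For convex heads, a new algorithm saves a factor $\sqrt I$ over gradient descent, without strong convexity or similarity between clients. It computes each head from logarithmically many backbone checkpoints. The lower bound holds even if cached features are kept forever and head queries are free. For convex heads and bounded gradient dissimilarity, a stateless version reduces the expected squared gradient norm to $\mathcal O(R^{-2/3})$ in $R$ rounds, independently of $I$, with logarithmically many passes per participant.

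## 1 Introduction

Federated Learning (FL) trains a model on data that stay with the clients [2]. When the clients solve different tasks, it is common to share a backbone and give each client its own head [3, 4, 5]. A large backbone then dominates the computation, and hence the energy, that a client spends on training.

The PFLEGO algorithm of Nikoloutsopoulos, Koutsopoulos and Titsias [1] is built on this asymmetry. A selected client computes its features once, takes many head-only steps on them, and returns a single backbone gradient. Its backbone cost per round is therefore independent of the number of local steps. This leaves open the cost of the whole run: *if head updates on cached features are free, how many backbone evaluations does training need?*

Without personalization, variance reduction lowers the dependence on the number of clients from $I$ to $\sqrt I$. Personal heads obstruct this argument. The head of an absent client goes stale, and replaying the missed steps costs one backbone pass per step. Fitting the head from scratch also fails, because the minimizer of a merely convex loss can jump under a small change of the backbone.

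We resolve this by arranging the iterations in a binary tree. The head at an iteration solves a local problem with quadratic penalties centered at the heads of its ancestors. A client can compute it without visiting the other iterations, yet the heads obey a descent inequality as if every client had always participated.

Our main contributions are the following. They concern $L$-smooth losses that are $\mu$-weakly convex in the head.

- We give an algorithm in which each participant makes one pass and returns one backbone gradient, as in PFLEGO. With participants scheduled by the server, it needs $\mathcal O(I\log(2I)+(\sqrt I L+I\mu)\Delta/\varepsilon^2)$ passes in total.
- We prove a lower bound for randomized black-box algorithms with any dimension-independent number of free head queries. Together with the upper bounds, it determines the complexity for all $I$, $N$ and $\mu$, up to a constant factor and an additive $\mathcal O(IN\log(2I))$.
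- For convex heads and bounded gradient dissimilarity, we obtain the rate $\mathcal O(R^{-2/3})$ with stateless, uniformly sampled clients. The guarantee also covers clients that never took part in training.

The table lists the leading terms, in units of $L\Delta/\varepsilon^2$. Gradient descent costs $IN$ in these units.

| Model | Optimal number of backbone evaluations |
|---|---|
| One shared model [12, 13, 15] | $\sqrt{IN}$ |
| Convex heads, $\mu=0$ (this work) | $\min\{N\sqrt I,\ I\sqrt N\}$ |
| Arbitrary smooth heads, $\mu=L$ (this work) | $I\sqrt N$ |

With convex heads, one can thus save by sampling clients or by sampling examples, but the two savings do not multiply. If $N\le I$, the full local gradients used in [1] lose nothing. With arbitrary smooth heads, client sampling brings no worst-case saving.

Section 2 discusses related work. Section 3 presents the algorithm and the results, and Section 4 concludes. The longer proofs are in the appendices.

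## 2 Related Work

**Personalized FL by feature transfer.** FedPer [3], FedRep [4] and FedRecon [5] train a shared representation with personal heads. For PFLEGO, [1] reports an $\mathcal O(R^{-1/2})$ rate under bounded gradients. Pillutla et al. [6] prove this rate for FedAlt and FedSim. Chen et al. [7] sharpen it for FedAvg-P and remove the heterogeneity assumption with Scaffold-P.

The guarantees for FedAlt, FedSim and FedAvg-P weight the head gradients by the participation ratio. Converted to the unweighted measure used here, they require at least order $IL\Delta/\varepsilon^2$ passes. Mishchenko et al. [8] show a benefit of local fine-tuning under cocoercivity and a backbone that is optimal for all clients at once. We know of no earlier $\varepsilon^{-2}$ bound on passes that is sublinear in $I$ for merely convex heads and arbitrary heterogeneity.

**Separate costs for the two blocks.** Hanzely et al. [9] and Kovalev et al. [10] count the two partial gradients separately and obtain optimal rates for jointly strongly convex problems. In contrast, our objective is nonconvex, and we charge for each new backbone at which an example is evaluated.

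**Variance reduction.** Recursive gradient estimators [11, 12, 13, 14] find stationary points of a sum of $n$ smooth terms with $\mathcal O(n+\sqrt nL\Delta/\varepsilon^2)$ gradients. The $I\sqrt N$ branch of our upper bound applies this known result. Nested and tree-shaped estimators appear in [16, 17], and accumulated quadratic penalties appear in Allen-Zhu's recursive regularization [18]. We also use the virtual updates of absent clients from [6], and a relative stopping rule as in [10]. The new ingredient is to place the *heads* on the tree, with the descent inequality of Proposition 1.

**Lower bounds.** Peng, Tang and Jia [15] proved that the factor $\sqrt n$ is necessary for randomized algorithms under individual smoothness. The case $I=1$ of our theorem recovers their rate. Like them, we spread a hidden direction over the terms of a sum. Hidden wells go back to [19], and the use of bounded maps against large queries to [20]. These constructions do not address free queries on cached features. To handle such queries, we replace the usual chain of hidden coordinates by a backbone coordinate that moves on a circle.

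## 3 Proposed Framework

### 3.1 Personalized FL Setting

Let $\theta\in\mathbb R^d$ be the backbone, and let $w_i\in\mathcal W$ be the head of client $i$. Here $\mathcal W$ is a known closed convex set, possibly the whole space. With $\psi=(\theta,w_1,\dots,w_I)$, the training loss is

$$\mathcal L(\psi)=\frac1I\sum_{i=1}^I\ell_i(\theta,w_i),\qquad \ell_i=\frac1N\sum_{j=1}^N\ell_{ij}.$$

We assume throughout:

- **(A1)** Each $\ell_{ij}$ has an $L$-Lipschitz gradient on $\mathbb R^d\times\mathcal W$.
- **(A2)** For each $\theta$, the function $\ell_{ij}(\theta,\cdot)+\frac\mu2\|\cdot\|^2$ is convex on $\mathcal W$, where $0\le\mu\le L$.
- **(A3)** The feasible initial point satisfies $\mathcal L(\psi_0)-\inf\mathcal L\le\Delta$.

For $\mu=L$, (A2) follows from (A1). The linear softmax heads of [1] satisfy (A2) with $\mu=0$. They satisfy (A1) when $\mathcal W$ is a ball and the features and their first two derivatives in $\theta$ are bounded.

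Only the stateless version needs the next assumption, which follows from the gradient bound in [1].

- **(A4)** $\frac1I\sum_i\|\nabla_\theta\ell_i(\theta,w_i)-\nabla_\theta\mathcal L(\psi)\|^2\le\sigma^2$ for all feasible $\psi$.

**Stationarity.** Let $\mathcal N(w)$ be the normal cone of $\mathcal W$ at $w$, which is $\{0\}$ without constraints. We seek $\hat\psi$ with $\mathbb E\,\mathcal G(\hat\psi)\le\varepsilon^2$, where

$$\mathcal G(\psi)=\|\nabla_\theta\mathcal L(\psi)\|^2+\frac1I\sum_{i=1}^I\operatorname{dist}\big(0,\nabla_w\ell_i(\theta,w_i)+\mathcal N(w_i)\big)^2 .$$

We always take $0<\varepsilon^2<L\Delta$.

**Cost.** A query $(i,j,\theta,w)$ returns the value and gradient of $\ell_{ij}$ at $(\theta,w)$. The number of *backbone evaluations* is the number of distinct triples $(i,j,\theta)$ queried. A *pass* evaluates all $N$ examples of one client at one $\theta$.

An algorithm may be randomized, pool all information, and return any feasible point. It must work in all dimensions. Its total number of queries must be bounded by some finite function of $(I,N,L,\mu,\Delta,\varepsilon)$, which is otherwise arbitrary. Let $\mathcal C$ be the least worst-case number of backbone evaluations with which such an algorithm guarantees $\mathbb E\,\mathcal G(\hat\psi)\le\varepsilon^2$ under (A1)–(A3).

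This accounting allows permanent caches and unlimited backward passes, which strengthens the lower bound. Our algorithms use one backward pass per evaluation and keep no features between rounds.

### 3.2 The Proposed Algorithm

The parameters are integers $T\ge2$ and $0\le h\le m$, and positive weights $\lambda_0,\dots,\lambda_m$ with

$$\lambda_{k+1}\le\tfrac23\lambda_k,\qquad \lambda_m\ge2\mu,\qquad \sum_{k=0}^m2^k\lambda_k\le10L. \tag{1}$$

#### 3.2.1 Client Participation Process

The *level* $k(t)$ of iteration $t\ge0$ is the largest $k\le m$ such that $2^k$ divides $t$. Iterations of level $m$, including $0$, are *roots*. The *parent* of $t\ge1$ is $p(t)=t-2^{k(t)}$. Define the path $P(t)=\emptyset$ for a root, and $P(t)=\{t\}\cup P(p(t))$ otherwise.

Passing from a non-root to its parent clears its lowest binary digit equal to one. This gives three facts.

- **(T1)** Levels strictly increase along $P(t)$, so $|P(t)|\le m-k(t)$.
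- **(T2)** A non-root $s$ lies in $P(t)$ exactly when $s\le t<s+2^{k(s)}$.
- **(T3)** If $t\ge1$ and $k=k(t)\ge1$, then $s=t-2^{k-1}$ has level $k-1$ and parent $p(t)$, and $P(s)\subseteq P(t-1)$.

If $k=k(t)<h$, the sample $S_t$ consists of

$$b_k=\lceil5\cdot2^kL/\lambda_k\rceil$$

independent uniform draws of clients. If $k(t)\ge h$, we call $t$ a *refresh*. There are two options for refreshes. Either $S_t$ contains all clients, and we put $\zeta=0$, or it consists of $b_*$ independent uniform draws, and we assume (A4) and put $\zeta^2=\sigma^2/b_*$. Samples at different iterations are independent.

#### 3.2.2 Client and Server Updates

**Client side.** Define the penalty

$$Q_{i,t}(w)=\sum_{s\in P(t)}\frac{\lambda_{k(s)+1}}2\|w-w_{i,p(s)}\|^2 .$$

At iteration $t\ge1$, with $k=k(t)$ and $p=p(t)$, the local problem of client $i$ is to minimize over $\mathcal W$

$$G_{i,t}(w)=\ell_i(\theta_t,w)+Q_{i,p}(w)+\frac{\lambda_k}2\|w-w_{i,p}\|^2 .$$

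The client computes its features at $\theta_t$ once. It then runs a deterministic head-only solver, which returns $w_{i,t}\in\mathcal W$ such that

$$\|e\|\le\frac{\lambda_k}4\|w_{i,t}-w_{i,p}\|\quad\text{for some } e\in\nabla G_{i,t}(w_{i,t})+\mathcal N(w_{i,t}). \tag{2}$$

Appendix A.1 shows that $\tau=\mathcal O(\sqrt\kappa\log\kappa)$ steps suffice, where $\kappa=6+2L/\lambda_m$. Finally, the client returns $g_{i,t}=\nabla_\theta\ell_i(\theta_t,w_{i,t})$. At $t=0$ it uses its initial head.

This defines $w_{i,t}$ for every client and iteration, but most of these heads are never computed. Given its head at the latest root, a client obtains $w_{i,t}$ with one pass at each iteration in $P(t)$.

**Server side.** The server sets $\theta_{t+1}=\theta_t-v_t/(2L)$, where

$$v_t=\begin{cases}\frac1{|S_t|}\sum_{i\in S_t}g_{i,t},&k(t)\ge h,\\[4pt] v_{p(t)}+\frac1{|S_t|}\sum_{i\in S_t}(g_{i,t}-g_{i,p(t)}),&k(t)<h.\end{cases}\tag{3}$$

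> **Algorithm 1**
>
> **Input:** $\psi_0$, $T$, $h$, $m$, and weights satisfying (1).
>
> **Server:**
> 1. Draw $S_0,\dots,S_{T-1}$ and, independently, $\hat t$ uniformly from $\{1,\dots,T-1\}$.
> 2. For $t=0,\dots,T-1$, collect the gradients in (3), form $v_t$, and set $\theta_{t+1}=\theta_t-v_t/(2L)$.
>
> **Client $i$, when $w_{i,t}$ or $g_{i,t}$ is needed:**
> 1. Compute the features at $\theta_t$.
> 2. If $t\ge1$, take $\tau$ head-only steps on $G_{i,t}$, starting from $w_{i,p(t)}$.
> 3. Return $g_{i,t}$.
>
> **Output:** $\hat\psi=\psi_{\hat t}$, where $\psi_t=(\theta_t,w_{1,t},\dots,w_{I,t})$.

### 3.3 Descent with Nested Penalties

At levels above zero, $w_{i,t}$ is computed without knowledge of $w_{i,t-1}$. Nevertheless, it improves on $w_{i,t-1}$ by an amount that controls its distance from its parent.

**Proposition 1.** *Under (A1), (A2) and (1), for every $i$ and $t\ge1$,*

$$\ell_i(\theta_t,w_{i,t})+Q_{i,t}(w_{i,t})\le\ell_i(\theta_t,w_{i,t-1})+Q_{i,t-1}(w_{i,t-1})-\frac{\lambda_{k(t)}}{10}\|w_{i,t}-w_{i,p(t)}\|^2 .$$

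*Proof.* Drop the index $i$, and write $k=k(t)$, $p=p(t)$ and $\delta=w_t-w_p$.

For a non-root, $Q_t=Q_p+\frac{\lambda_{k+1}}2\|\cdot-w_p\|^2$. For a root, $Q_t=Q_p=0$. In both cases (1) gives

$$\ell(\theta_t,w_t)+Q_t(w_t)\le G_t(w_t)-\tfrac{\lambda_k}6\|\delta\|^2 .$$

The function $G_t$ is $(\lambda_k/2)$-strongly convex, since $\lambda_k\ge2\mu$. Hence (2) gives

$$G_t(w_t)\le G_t(w_{t-1})+\|e\|^2/\lambda_k\le G_t(w_{t-1})+\tfrac{\lambda_k}{16}\|\delta\|^2 .$$

Finally,

$$G_t(w_{t-1})\le\ell(\theta_t,w_{t-1})+Q_{t-1}(w_{t-1}).$$

For $k=0$ this is an equality, because $p=t-1$. For $k\ge1$, the penalty in $G_t$ is exactly $Q_s$ with $s$ as in (T3), and $Q_s\le Q_{t-1}$. Combining the three inequalities proves the claim, as $\frac16-\frac1{16}\ge\frac1{10}$. ∎

### 3.4 Convergence Rate

**Proposition 2.** *Assume (A1)–(A3) and (1), and also (A4) if the refreshes are sampled. Then Algorithm 1 satisfies*

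$$\mathbb E\,\mathcal G(\hat\psi)\le\frac{3600\,L\Delta}{T}+900\,\zeta^2 .$$

**Corollary 3.1 (arbitrary heterogeneity).** *Under (A1)–(A3), Algorithm 1 can achieve $\mathbb E\,\mathcal G(\hat\psi)\le\varepsilon^2$ with*

$$n_{\rm pass}=\mathcal O\Big(I\log(2I)+\frac{(\sqrt I\,L+I\mu)\Delta}{\varepsilon^2}\Big)$$

*passes, including those that compute the output heads. Each pass uses $\mathcal O(I^{1/4}\log(2I))$ head steps. If the server schedules at most $r$ clients per round, each making one pass at the current backbone, then $\mathcal O(L\Delta/\varepsilon^2+n_{\rm pass}/r)$ rounds suffice.*

For convex heads and small $\varepsilon$, about $\sqrt I$ clients per round therefore match the iteration bound of centralized gradient descent.

**Corollary 3.2 (stateless clients).** *Assume (A1)–(A4), $\mu=0$ and $\varepsilon\le\sigma$. Algorithm 1 can achieve $\mathbb E\,\mathcal G(\hat\psi)\le\varepsilon^2$ with $T=\mathcal O(L\Delta/\varepsilon^2+\sigma/\varepsilon)$ iterations and*

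$$\mathcal O\Big(\frac{\sigma L\Delta}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\Big)$$

*contacts with independently and uniformly sampled clients. Clients retain nothing but their data and fixed initial heads, and each contact uses $\mathcal O(\log T)$ backbone checkpoints and passes. Any client can compute its output head with $\mathcal O(\log T)$ passes.*

For fixed $L,\Delta,\sigma$ and a fixed number of clients per round, this is $\mathbb E\,\mathcal G=\mathcal O(R^{-2/3})$ after $R$ rounds, uniformly in $I$.

*Proof.* Proposition 2 and both corollaries are proved in Appendix A. ∎

### 3.5 Computational Complexity

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $I,N\ge1$, $0\le\mu\le L$ and $0<\varepsilon^2<L\Delta$. With*

$$\omega=\min\Big\{\mu+\frac L{\sqrt I},\ \frac L{\sqrt N}\Big\},$$

*the complexity defined in Section 3.1 satisfies*

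$$c\,IN\Big(1+\frac{\omega\Delta}{\varepsilon^2}\Big)\ \le\ \mathcal C\ \le\ C\,IN\Big(\log(2I)+\frac{\omega\Delta}{\varepsilon^2}\Big).$$

*In particular, $\mathcal C=\Theta(IN\omega\Delta/\varepsilon^2)$ whenever $\varepsilon^2\le\omega\Delta/\log(2I)$. The lower bound already holds for unconstrained heads.*

*Proof.* For the upper bound, take the better of Corollary 3.1, where a pass costs $N$ evaluations, and the method of Appendix A.4. The lower bound is proved in Appendix B. ∎

The case $N=1$ describes methods that access each $\ell_i$ as a whole. For $\varepsilon$ in the range above, the number of passes in Corollary 3.1 is then optimal. So is the number of one-pass rounds when $r\le\sqrt I+I\mu/L$. Negative curvature in the head costs nothing up to $\mu\approx L/\sqrt I$. Beyond that point the cost grows linearly in $\mu$, and at $\mu=L$ no scheme of head updates improves on gradient descent.

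## 4 Conclusions

We have determined the number of backbone evaluations needed to find a stationary point in Personalized FL with smooth losses and weakly convex heads, up to constants and an additive logarithmic number of epochs. Feature caching, which [1] uses to make each round cheap, also supports a $\sqrt I$ saving over the whole run when the heads are convex.

Several questions remain. First, we do not know whether the additive $IN\log(2I)$ term can be removed. Second, we do not claim that the number of head steps is minimal. Third, the lower bound concerns black-box losses in high dimension, so a specific loss such as cross-entropy may admit faster methods. Fourth, the one-pass version needs clients to be available when scheduled, and we have not tested it experimentally.

## References

[1] S. Nikoloutsopoulos, I. Koutsopoulos, M. K. Titsias. Personalized federated learning with exact stochastic gradient descent. arXiv:2202.09848.

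[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] M. G. Arivazhagan, V. Aggarwal, A. K. Singh, S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818.

[4] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[5] K. Singhal et al. Federated reconstruction: Partially local federated learning. NeurIPS, 2021.

[6] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

[7] Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409.

[8] K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: Breaking the curse of data heterogeneity. arXiv:2305.18285.

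[9] F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: A unified framework and universal optimization techniques. TMLR, 2023.

[10] D. Kovalev, A. Gasnikov, G. Malinovsky. Optimal algorithm for min-min strongly convex optimization. arXiv:2212.14439.

[11] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[12] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[13] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[14] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. NeurIPS, 2019.

[15] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

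[16] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[17] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[18] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[21] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

## Appendix A. Upper Bounds

### A.1 The local solver

Write $G=G_{i,t}$, $k=k(t)$ and $p=p(t)$. By (1) and (T1), $G$ is $a$-strongly convex and $b$-smooth on $\mathcal W$, with $a=\lambda_k/2$ and $b=L+3\lambda_k$. Thus $b/a\le\kappa$. Let $w^*$ be its minimizer and put $\varrho=\|w_{i,p}-w^*\|$.

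The accelerated method of similar triangles [21, Section 6.1.3] queries only points of $\mathcal W$. For a convex $b$-smooth function, it guarantees $G(x_n)-G(w^*)\le2b\|x_0-w^*\|^2/n^2$. By strong convexity, $\lceil4\sqrt{b/a}\rceil$ steps halve the distance to $w^*$.

Start at $w_{i,p}$ and run $J=\lceil\log_2(48b/\lambda_k)\rceil$ such stages. This gives $z$ with $\|z-w^*\|\le2^{-J}\varrho$. Set

$$w_{i,t}=\Pi_{\mathcal W}\big(z-\nabla G(z)/b\big),\qquad e=\nabla G(w_{i,t})-\nabla G(z)+b(z-w_{i,t}).$$

Then $e\in\nabla G(w_{i,t})+\mathcal N(w_{i,t})$. The projected gradient map is $2$-Lipschitz and fixes $w^*$, so $\|w_{i,t}-w^*\|\le2^{1-J}\varrho$. Consequently $\|e\|\le6b2^{-J}\varrho\le\lambda_k\varrho/8$ and $\|w_{i,t}-w_{i,p}\|\ge\varrho/2$. This proves (2).

### A.2 Proof of Proposition 2

Put $g_t=\nabla_\theta\mathcal L(\psi_t)$, $\delta_{i,t}=w_{i,t}-w_{i,p(t)}$ and $d_t^2=\frac1I\sum_i\|\delta_{i,t}\|^2$. Define

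$$A=\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2,\quad V=\sum_{t=0}^{T-1}\mathbb E\|v_t\|^2,\quad E=\sum_{t=0}^{T-1}\mathbb E\|v_t-g_t\|^2,\quad D=L\sum_{t=1}^{T}\lambda_{k(t)}\mathbb E\,d_t^2 .$$

These are finite, because there are finitely many possible samples.

**Descent.** By smoothness, moving from $\theta_t$ to $\theta_{t+1}$ with the heads fixed changes $\mathcal L$ by at most

$$-\frac{\langle g_t,v_t\rangle}{2L}+\frac{\|v_t\|^2}{8L}=\frac1{4L}\Big(\|v_t-g_t\|^2-\|g_t\|^2-\frac12\|v_t\|^2\Big).$$

The potential $\Phi_t=\mathcal L(\psi_t)+\frac1I\sum_iQ_{i,t}(w_{i,t})$ starts at $\mathcal L(\psi_0)$ and never falls below $\inf\mathcal L$. Averaging Proposition 1 over clients and summing over $t$ gives

$$A+\tfrac12V+\tfrac25D\le4L\Delta+E. \tag{4}$$

**Estimation error.** The points $\psi_0,\dots,\psi_t$, including the heads that are never computed, depend only on $S_0,\dots,S_{t-1}$. Condition on these samples.

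At a refresh, the mean squared error is at most $\zeta^2$. At level $k<h$, the error $v_t-g_t$ equals $v_{p(t)}-g_{p(t)}$ plus a conditionally centered term. By (A1), the second moment of that term is at most

$$\nu_t=\frac{L^2}{b_k}\,\mathbb E\big(\|\theta_t-\theta_{p(t)}\|^2+d_t^2\big).$$

Unroll this recursion up to the first refresh on the path. By (T2) and the choice of $b_k$,

$$E\le T\zeta^2+\sum_s2^{k(s)}\nu_s\le T\zeta^2+\frac L5\sum_s\lambda_{k(s)}\,\mathbb E\big(\|\theta_s-\theta_{p(s)}\|^2+d_s^2\big),$$

where the sums run over $1\le s<T$ with $k(s)<h$. For $s$ of level $k$,

$$\|\theta_s-\theta_{p(s)}\|^2\le\frac{2^k}{4L^2}\sum_{u=p(s)}^{s-1}\|v_u\|^2 ,$$

and the intervals $[p(s),s)$ of one level are disjoint. Therefore

$$E\le T\zeta^2+\frac{V}{20L}\sum_k2^k\lambda_k+\frac D5\le T\zeta^2+\frac V2+\frac D5 .$$

Substituting into (4) yields

$$A+D/5\le4L\Delta+T\zeta^2. \tag{5}$$

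**Head gradients.** Fix $i$ and $t\ge1$, and let $P^+(t)=\{t\}\cup P(p(t))$. By (2), the set $\nabla_w\ell_i(\theta_t,w_{i,t})+\mathcal N(w_{i,t})$ contains

$$z_{i,t}=e-\lambda_{k(t)}\delta_{i,t}-\sum_{s\in P(p(t))}\lambda_{k(s)+1}\,(w_{i,t}-w_{i,p(s)}).$$

Each difference telescopes:

$$w_{i,t}-w_{i,p(s)}=\sum_{u\in P^+(t),\ u\ge s}\delta_{i,u}.$$

By (1) and (T1), the total coefficient of $\delta_{i,u}$ is at most $2\lambda_{k(u)}$ in absolute value for $u\ne t$, and at most $\frac73\lambda_{k(t)}$ for $u=t$. Adding the bound on $e$ gives

$$\|z_{i,t}\|\le3\sum_{u\in P^+(t)}\lambda_{k(u)}\|\delta_{i,u}\|.$$

The levels in $P^+(t)$ are distinct, so Cauchy–Schwarz and (1) imply

$$\|z_{i,t}\|^2\le90L\sum_{u\in P^+(t)}2^{-k(u)}\lambda_{k(u)}\|\delta_{i,u}\|^2 .$$

Each $u$ belongs to at most $2^{k(u)}$ of the sets $P^+(t)$. Together with (5), this gives

$$\sum_{t=1}^{T-1}\mathbb E\,\mathcal G(\psi_t)\le A+90D\le450\,(4L\Delta+T\zeta^2).$$

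Dividing by $T-1\ge T/2$ completes the proof. ∎

### A.3 Proofs of the corollaries

**Corollary 3.1.** Let $m\ge0$ be the largest integer with $2^m\le\min\{\sqrt I,L/\mu\}$, where $L/0=\infty$. Use all clients at refreshes, and take

$$h=m,\qquad \lambda_k=2L\,2^{-m}(3/2)^{m-k},\qquad T=\lceil3600L\Delta/\varepsilon^2\rceil .$$

Then $\lambda_m\ge2\mu$ and $\sum_k2^k\lambda_k\le8L$, so (1) holds and Proposition 2 gives the accuracy. Also $\kappa\le6+\sqrt I$, which gives the number of head steps.

Since the samples are drawn in advance, the server can use the following schedule. At iteration $u$, all clients participate if $u$ is a root or $u\in P(\hat t)$. Otherwise the participants are the members of those $S_t$ with $u\in P(t)$. Every participant then already holds the earlier heads it needs, and makes one pass at $\theta_u$.

The roots cost at most $I(1+T2^{-m})$ passes, and the output costs at most $mI$. There are at most $T2^{-k}$ iterations of level $k<m$, and $b_k\le4\cdot4^m3^{k-m}$. By (T1), the samples cost at most

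$$\sum_{k<m}T2^{-k}b_k(m-k)\le4T2^m\sum_{j\ge1}j(2/3)^j=24\,T2^m$$

passes. The bound on $n_{\rm pass}$ follows from $2^m\le\sqrt I$ and $2^{-m}\le2\max\{I^{-1/2},\mu/L\}$. Splitting each iteration into rounds of at most $r$ clients gives at most $T+n_{\rm pass}/r$ rounds. ∎

**Corollary 3.2.** Let $T=2^m$ be the least power of two that is at least $\max\{7200L\Delta/\varepsilon^2,\sigma/\varepsilon\}$. Take $h=\lfloor\log_2(\sigma/\varepsilon)\rfloor$, $b_*=\lceil1800\sigma^2/\varepsilon^2\rceil$ and

$$\lambda_k=L2^{-h}(3/2)^{h-k}\quad(k\le h),\qquad \lambda_k=L2^{-h}3^{h-k}\quad(k>h).$$

Then $\sum_k2^k\lambda_k\le6L$, so (1) holds and Proposition 2 gives the accuracy. Since $b_k\le6\cdot4^h3^{k-h}$ and $b_*=\mathcal O(4^h)$, the number of contacts is at most

$$b_*(1+T2^{-h})+\sum_{k<h}T2^{-k}b_k=\mathcal O(T2^h)=\mathcal O(T\sigma/\varepsilon).$$

The only root before $T$ is $0$. A client contacted at iteration $t$ receives $\theta_0$ and the at most $m$ checkpoints $\theta_s$ with $s\in P(t)$. It rebuilds its heads along the path from $w_{i,0}$. The solver is deterministic, so these are exactly the heads analyzed above. The output heads are obtained in the same way from $P(\hat t)$. ∎

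### A.4 Sampling examples

For completeness, we verify that the standard recursive method [11, 14] uses $\mathcal O(IN+I\sqrt NL\Delta/\varepsilon^2)$ evaluations in our setting.

Use the inner product with norm $\|\psi\|^2=\|\theta\|^2+\frac1I\sum_i\|w_i\|^2$. Then $\mathcal L$ is the average of the $N$ functions $\mathcal L_j(\psi)=\frac1I\sum_i\ell_{ij}(\theta,w_i)$. Each is $L$-smooth by Jensen's inequality, and its gradient costs $I$ evaluations. Moreover, $\mathcal G$ is the squared distance from $-\nabla\mathcal L$ to the normal cone of the feasible set.

Let $b=\lceil\sqrt N\rceil$. Set $v_t=\nabla\mathcal L(\psi_t)$ if $b$ divides $t$. Otherwise, add to $v_{t-1}$ the average of $\nabla\mathcal L_j(\psi_t)-\nabla\mathcal L_j(\psi_{t-1})$ over $b$ independent uniform indices. Let $\psi_{t+1}$ be the projection of $\psi_t-v_t/(4L)$ onto the feasible set.

Write $s_t=\psi_{t+1}-\psi_t$, $e_t=v_t-\nabla\mathcal L(\psi_t)$ and $U=\sum_{t<T}\mathbb E\|s_t\|^2$. Orthogonality of the sampling errors gives $\sum_{t<T}\mathbb E\|e_t\|^2\le L^2U$. The projection gives $\langle v_t,s_t\rangle\le-4L\|s_t\|^2$, so

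$$\mathcal L(\psi_{t+1})-\mathcal L(\psi_t)\le\|e_t\|^2/(2L)-3L\|s_t\|^2 .$$

Summing yields $U\le2\Delta/(5L)$. Since $-v_t-4Ls_t$ lies in the normal cone at $\psi_{t+1}$, we have $\sqrt{\mathcal G(\psi_{t+1})}\le5L\|s_t\|+\|e_t\|$. Hence

$$\sum_{t=1}^T\mathbb E\,\mathcal G(\psi_t)\le52L^2U\le21L\Delta.$$

Take $T=\lceil21L\Delta/\varepsilon^2\rceil$ and return a uniformly chosen iterate. The cost is at most $I(N+NT/b+2bT)$, as claimed. ∎

## Appendix B. The Lower Bound

In the basic instance, the backbone is a scalar on a circle with $K$ cells. Each head has one hidden well per cell, and locating it takes $\Omega(N)$ evaluations near that cell. A stationary head must occupy the well of the current cell, which pushes the backbone forward with constant force. Each occupied well also pushes backward with force at most $1/K$. The forces can balance only after a constant fraction of all wells has been found.

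### B.1 Construction

Fix smooth functions $\chi,\gamma:\mathbb R\to[0,1]$ with the following properties.

- $\chi$ is supported in $[-1,1]$, and $\sum_{n\in\mathbb Z}\chi(s-n)=1$.
- $\gamma$ equals $1$ on $[-1,1]$ and is supported in $[-3/2,3/2]$.

For an integer $K\ge8$ and $a\in\{1,\dots,K\}$, let $\chi_a$ and $\gamma_a$ be the $K$-periodic extensions of $\chi(\cdot-a)$ and $\gamma(\cdot-a)$. Put

$$F_a(s)=\int_0^s\big(K^{-1}-\chi_a(s')\big)\,ds' .$$

Since $\chi_a$ has integral $1$ over a period, $F_a$ is periodic and $|F_a|\le1$. Call $a$ *near* $s$ if $\operatorname{dist}(s,a+K\mathbb Z)\le3/2$. At most four indices are near $s$. For all others, $\chi_a$ and $\gamma_a$ vanish in a neighborhood of $s$.

On a Euclidean space, define

$$\Psi(x)=(1-4\|x\|^2)_+^2,\qquad H(x)=\tfrac12(\|x\|-1)_+^2,\qquad B(x)=\varphi(\|x\|^2)\,x .$$

Here $\varphi$ is a fixed smooth function equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. An absolute constant $C_0\ge1$ bounds $|\gamma'|$, $\|B\|$ and the operator norms of the first two derivatives of $B$, in every dimension. Put $\eta=1/(100C_0^2)$.

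Let $M$ be a large integer. For each $(i,a,j)$, draw independently a *secret* $z_{iaj}$, uniform among the standard basis vectors of $\mathbb R^M$. Let $\xi_{iaj}\in(\mathbb R^M)^N$ have $z_{iaj}$ in slot $j$ and zeros elsewhere. Then

$$u_{ia}=N^{-1/2}\sum_j\xi_{iaj}$$

is a unit vector. The backbone is $s\in\mathbb R$, and a head is $w=(x_1,\dots,x_K)$ with $x_a\in(\mathbb R^M)^N$. All variables start at zero. The losses are

$$f_{ij}(s,w)=\sum_{a=1}^K\Big[(F_a(s)-2)\Psi(x_a-u_{ia})+\sqrt N\Big(H(x_a)-\eta\gamma_a(s)\langle\xi_{iaj},B(x_a)\rangle\Big)\Big].$$

Their average over $j$ is

$$f_i(s,w)=\sum_{a=1}^K\Big[(F_a(s)-2)\Psi(x_a-u_{ia})+\sqrt N H(x_a)-\eta\gamma_a(s)\langle u_{ia},B(x_a)\rangle\Big].$$

**Lemma B.1.** *There is an absolute constant $\beta\ge1$ such that each $f_{ij}$ is $\beta\sqrt N$-smooth and is $\beta$-weakly convex in $w$. Moreover, $f_i(0,0)=0$ and $f_i\ge-4K$.*

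*Proof.* The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere.

The Hessian in $w$ is block diagonal, with blocks of norm $\mathcal O(\sqrt N)$. The second derivative in $s$ involves only indices near $s$, and is $\mathcal O(\sqrt N)$. The mixed derivative has at most four blocks of norm $\mathcal O(\sqrt N)$. Its other blocks equal $K^{-1}\nabla\Psi(x_a-u_{ia})$, and together have norm $\mathcal O(K^{-1/2})$. This proves smoothness.

Next, $H-\eta\gamma_a(s)\langle\xi_{iaj},B\rangle$ is convex. For $\|x\|<2$, the function $H$ is convex and the other term is linear. For $\|x\|>2$, the Hessian of $H$ has eigenvalues at least $1/2$, while that of the other term has norm at most $\eta C_0<1/2$. Thus only the $\Psi$ terms give negative curvature in $w$, and their Hessians are $\mathcal O(1)$.

Finally, every term vanishes at the origin, and $f_i\ge-3K-4\eta C_0\ge-4K$. ∎

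### B.2 Stationary points occupy many wells

Say that a point *hits* the pair $(i,a)$ if block $a$ of head $i$ is within distance $1/2$ of $u_{ia}$.

**Lemma B.2.** *There is an absolute constant $c_1>0$ such that every point that hits at most $IK/4$ pairs has $\mathcal G\ge c_1^2$.*

*Proof.* Put $c_0=\eta/300$. Fix $(i,a)$ with $\gamma_a(s)=1$, and write $x=x_a$, $u=u_{ia}$ and $g=\nabla_{x_a}f_i$. We first show that

$$\|g\|<c_0\quad\Longrightarrow\quad\|x-u\|<1/5. \tag{6}$$

If $\|x\|\ge2$, the $\Psi$ term vanishes and $\|g\|\ge\sqrt N-\eta C_0\ge1/2$.

If $\|x\|<2$, then $g=\alpha(x-u)+\sqrt N\nabla H(x)-\eta u$ for some $\alpha\ge0$, because $F_a-2<0$. With $y=(\|x\|-1)_+$, we have

$$\langle\nabla H(x),x-u\rangle\ge y^2,\qquad 1-\langle u,x\rangle=\tfrac12\|x-u\|^2-\tfrac12(\|x\|^2-1)\ge\tfrac12\|x-u\|^2-2y .$$

It follows that

$$\langle g,x-u\rangle\ge\tfrac\eta2\|x-u\|^2+y^2-2\eta y\ge\tfrac\eta2\|x-u\|^2-\eta^2 .$$

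If $\|x-u\|\ge1/5$, this is at least $\eta/100$. Since $\|x-u\|\le3$, we get $\|g\|\ge c_0$. This proves (6).

Write $\Psi_{ia}=\Psi(x_a-u_{ia})$ for the blocks of head $i$. Suppose that $\|\nabla_wf_i\|<c_0$. Whenever $\chi_a(s)>0$ we have $\gamma_a(s)=1$, so (6) gives $\Psi_{ia}\ge1/2$. As $\sum_a\chi_a=1$, the following inequality holds in this case, and it holds trivially otherwise:

$$\sum_a\chi_a(s)\Psi_{ia}\ge\frac12-\frac{\|\nabla_wf_i\|}{2c_0}.$$

The terms containing $\gamma_a'$ contribute at most $4\eta C_0^2<1/16$ to $\partial_sf_i$. Therefore

$$\partial_sf_i\le\frac1K\sum_a\Psi_{ia}-\frac7{16}+\frac{\|\nabla_wf_i\|}{2c_0}.$$

Average over $i$. We have $\Psi_{ia}\le1$, and $\Psi_{ia}=0$ unless $(i,a)$ is hit. Hence

$$\frac3{16}\le\Big|\frac1I\sum_i\partial_sf_i\Big|+\frac1{2c_0I}\sum_i\|\nabla_wf_i\|\le\frac{\sqrt{\mathcal G}}{c_0}.$$

Take $c_1=3c_0/16$. ∎

### B.3 Each well costs $\Omega(N)$ evaluations

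**Lemma B.3.** *Consider an algorithm with at most $q$ queries and at most $INK/64$ backbone evaluations. If $M\ge2(q+I)KN$, then with probability at least $1/2$ its output hits at most $IK/4$ pairs.*

*Proof.* We may assume that the algorithm respects both budgets whatever answers it receives, by stopping it otherwise.

A query $(i,j,s,w)$ *exposes* the secrets $z_{iaj}$ with $a$ near $s$. A pair $(i,a)$ becomes *open* once more than $N/4$ of its secrets have been exposed. Exposure depends only on $(i,j,s)$. Thus at most $INK/16$ secrets are ever exposed, and at most $IK/4$ pairs become open.

Run the algorithm against a simulated oracle. On each query, this oracle first updates the exposed secrets and the open pairs. It then answers using $f_{ij}$ with the $\Psi$ terms of all non-open pairs deleted.

These answers depend only on the exposed secrets and the secrets of open pairs. Condition on those secrets, on the history, and on the algorithm's random seed. By induction over queries, all remaining secrets are still independent and uniform.

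Suppose that a query, or the output, hits a non-open pair $(i,a)$. Write $x_{a,j}$ for slot $j$ of the block in question. Then

$$\sum_j\|\sqrt N x_{a,j}-z_{iaj}\|^2\le N/4 .$$

At least $3N/4$ secrets of this pair are unexposed, so one of them satisfies $\|\sqrt Nx_{a,j}-z_{iaj}\|^2\le1/3$. A ball of radius $1/\sqrt3$ contains at most one standard basis vector. The conditional probability of this hit is therefore at most $N/M$.

Take a union bound over the $q$ queried heads, the $I$ output heads and their $K$ blocks. With probability at least $1/2$, no non-open pair is hit in the simulated run. On this event, every deleted term has value and gradient zero at the corresponding query. The real and simulated runs then coincide, and the output hits only open pairs. ∎

### B.4 Making the heads convex

Enlarge the backbone to $\theta=(s,y_1,\dots,y_I)$, where each $y_i$ lies in the head space, and set

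$$\tilde f_{ij}(\theta,w)=f_{ij}(s,w)+\frac\beta2\Big(\|w\|^2-2\sqrt I\,\langle w,y_i\rangle+\sum_{l=1}^I\|y_l\|^2\Big).$$

By Lemma B.1, this function is convex in $w$. Its smoothness constant is at most

$$\beta(\sqrt N+\sqrt I+1)\le3\beta\max\{\sqrt N,\sqrt I\}.$$

Averaged over clients, the added term equals $\frac\beta{2I}\sum_i\|w_i-\sqrt Iy_i\|^2$. This is nonnegative and vanishes at the origin, so the initial gap is still at most $4K$.

Put $r_i=\beta(w_i-\sqrt Iy_i)$. The new head gradients are $\nabla_wf_i+r_i$. The gradient of the new training loss in $(y_1,\dots,y_I)$ has squared norm $\frac1I\sum_i\|r_i\|^2$, and its derivative in $s$ is unchanged. Hence the new stationarity measure satisfies

$$\tilde{\mathcal G}\ge\mathcal G/2. \tag{7}$$

The added term contains no secrets, so Lemma B.3 also applies to $\tilde f$.

### B.5 Proof of the lower bound in Theorem 1

Define

$$\alpha_1=\frac1\beta\min\Big\{\mu,\frac L{\sqrt N}\Big\},\qquad \alpha_2=\frac1{3\beta}\min\Big\{\frac L{\sqrt I},\frac L{\sqrt N}\Big\},\qquad \alpha=\max\{\alpha_1,\alpha_2\}.$$

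Then $\omega\le\beta\alpha_1+3\beta\alpha_2\le4\beta\alpha$. Let $f^\circ=f$ if $\alpha=\alpha_1$, and let $f^\circ=\tilde f$ otherwise. Put

$$\delta=\frac{3\varepsilon}{c_1},\qquad K=\Big\lfloor\frac{\alpha\Delta}{4\delta^2}\Big\rfloor,\qquad \ell_{ij}(\theta,w)=\frac{\delta^2}\alpha\,f^\circ_{ij}\Big(\frac{\alpha\theta}\delta,\frac{\alpha w}\delta\Big).$$

Suppose first that $K\ge8$. The scaling multiplies Hessians by $\alpha$, gradients by $\delta$ and the gap by $\delta^2/\alpha$. Hence (A1)–(A3) hold for every choice of secrets.

Given an algorithm with at most $INK/64$ evaluations, choose $M$ from its query bound as in Lemma B.3. Lemmas B.2 and B.3, together with (7), give

$$\mathbb E\,\mathcal G(\hat\psi)\ge\tfrac14\delta^2c_1^2>\varepsilon^2 .$$

The expectation includes the secrets, so the algorithm fails for some fixed choice of them. Therefore

$$\mathcal C>INK/64=\Omega\big(IN(1+\omega\Delta/\varepsilon^2)\big).$$

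If $K<8$, then $\omega\Delta/\varepsilon^2=\mathcal O(1)$, and it suffices to show that $\mathcal C>IN/2$. Take $w\in\mathbb R^N$, start at zero, and let

$$\ell_{ij}(\theta,w)=\frac L2\|w\|^2-\sqrt{2L\Delta N}\,z_{ij}\,w^{(j)},$$

where the $z_{ij}$ are independent uniform signs and $w^{(j)}$ is the $j$-th coordinate. These losses are convex and $L$-smooth, with gap exactly $\Delta$. Their stationarity measure is

$$\mathcal G=\frac1I\sum_{i,j}\Big(Lw_i^{(j)}-\sqrt{2L\Delta/N}\,z_{ij}\Big)^2 .$$

After at most $IN/2$ evaluations, at least $IN/2$ signs have never been queried and are conditionally uniform. Each contributes at least $2L\Delta/(IN)$ in expectation. Thus $\mathbb E\,\mathcal G\ge L\Delta>\varepsilon^2$, which completes the proof. ∎
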